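\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eind}{\stackrel{d}{=}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\title[Recovering a linear process from its partial maxima]
{Recovering the random coefficients of a heavy-tailed linear process from its partial maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what a single path of partial maxima reveals about a linear process with i.i.d.~regularly varying innovations and suitably summable coefficients. Suppose that the coefficients are generic, and that the response to a large innovation climbs to its peak in at least three steps, whose gaps have greatest common divisor one. Then the path determines all the coefficients up to a common factor and, under two non-degeneracy conditions, the law of the whole process. For Pareto-type densities of bounded variation and polynomially decaying coefficients without ties, we couple the partial maxima so that they eventually coincide with a Poisson staircase process. This identifies their tail $\sigma$-field and shows that two steps are in general not enough.
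\end{abstract}

\maketitle

\section{Introduction}

Let $(X_i)$ be a stationary sequence and write $M_n=X_1\vee\dots\vee X_n$. For independent variables in the domain of attraction of a Fr\'echet law, Lamperti~\cite{La64} showed that the rescaled partial maxima converge to an extremal process. Davis and Resnick~\cite{DR85} described the extremes of moving averages of regularly varying variables, and Basrak and Tafro~\cite{BT16} proved convergence in the Skorohod $M_1$ topology for a general class of regularly varying sequences. Our starting point is the work of Krizmani\'c~\cite{Kr22} on the process
\begin{equation}\label{e:X}
X_i=\sum_{j=0}^\infty C_jZ_{i-j},\qquad i\in\mathbb{Z}.
\end{equation}
Here the $Z_i$ are i.i.d.~and regularly varying, with index $\alpha$ and tail weights $p_+$ and $p_-$, and the random sequence $C=(C_j)$ is independent of them. Under moment conditions on $C$ he obtained an $M_1$ limit for the partial maxima. It is a mixture of extremal processes with exponent measures $\kappa\alpha x^{-\alpha-1}\,\rmd x$, where
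$$\kappa=p_+\max_j (C_j^+)^\alpha+p_-\max_j (C_j^-)^\alpha .$$
Versions for dependent innovations and for non-stationary processes are given in~\cite{Kr22b,Kr26}.

The coefficients in (\ref{e:X}) are drawn only once, and the limit retains a single number computed from them. We ask how much of $C$ is retained by the path $\MM=(M_n)_{n\ge1}$ itself, that is, by one sequence of record times and record values.

Earlier work on records suggests that very little is retained. Two i.i.d.~sequences whose marginal laws agree above some level cannot be told apart with certainty from $\MM$; for inference from records see Samaniego and Whitaker~\cite{SW88}. Haiman~\cite{Ha87} and Haiman and Puri~\cite{HP93} showed that the records of certain $m$-dependent and Gaussian sequences can eventually be identified with those of an i.i.d.~sequence. Haiman et al.~\cite{HMNP98} have a related result for block records of $1$-dependent sequences with clustering. Basrak, Planini\'c and Soulier~\cite{BPS18} found the limit of the ordered clusters of a regularly varying sequence, including linear processes, and a compound Poisson limit for its record times (see also Godr\`eche and Luck~\cite{GL19}). On the scale of these limit theorems, the partial maxima involve only those coefficients that exceed in modulus all their predecessors of the same sign.

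The following example shows where more can be found. Let $p_+>0$ and $0<C_0<C_1<C_2$, and let the later coefficients lie in $(0,C_2)$. A sufficiently large $Z_k$ produces records at times $k$, $k+1$ and $k+2$. The $M_1$ topology merges this staircase into one jump. The path $\MM$, however, shows all three values. It therefore shows the ratios $C_0/C_2$ and $C_1/C_2$ in the limit, and then the differences
$$X_k-\frac{C_0}{C_2}X_{k+2},\qquad X_{k+1}-\frac{C_1}{C_2}X_{k+2}.$$
The large innovation cancels from both. What is left is a pair of linear forms in ordinary innovations, and every coefficient appears in it.

We call the successive record positions of $(C_j)$, or of $(-C_j)$, a ladder, and consider only ladders for which the corresponding tail weight is positive. Our results are the following.
\begin{itemize}
\item Let the coefficients be generic, for instance independent with continuous laws, and satisfy the usual summability condition (\ref{e:sum}). If a ladder has at least three steps and its gaps have greatest common divisor one, then $\MM$ determines \emph{all} the coefficients up to a common factor (Theorem~\ref{t:coef}). The order may be finite or infinite. The innovation law may be unknown, and only balanced regular variation is required of it.
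\item If, in addition, the characteristic function of the innovations vanishes on no interval and certain odd power sums are non-zero, then $\MM$ determines the law of the whole linear process, including the centre of the innovation law (Theorem~\ref{t:law}).
\item Let the innovations have a Pareto-type density of bounded variation, and let the coefficients decay polynomially and have no ties. Then $\MM$ can be coupled to coincide eventually with an explicit Poisson staircase process (Theorem~\ref{t:coupling}). This tells exactly which functions of $C$ can be read from $\MM$ (Theorem~\ref{t:tail}). With one-step ladders they are the functions of $\kappa$.
\item For Cauchy innovations and positive, generic, polynomially decaying coefficients of infinite order, $\MM$ determines the coefficients if and only if the ladder has at least three steps and the greatest common divisor of its gaps is at most two (Theorem~\ref{t:sharp}).
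\end{itemize}
These statements concern identification from the infinite path, and we prove no rates of estimation.

The proofs use the truncation method of~\cite{DR85} and the tail asymptotics of Hult and Samorodnitsky~\cite{HS08}. The use of Mellin transforms to compare linear forms goes back to Linnik; see Kagan, Linnik and Rao~\cite{KLR73}, and Jacobsen et al.~\cite{JMRS09} for regularly varying filters. The idea of coupling records exactly is taken from~\cite{Ha87}.

Section~\ref{S:pre} defines ladders and collects the results we quote. Section~\ref{S:id} contains the identification theorems, and Section~\ref{S:coup} the coupling and its consequences.

\section{Preliminaries}\label{S:pre}

\emph{Linear processes}. The innovations $Z_i$, $i\in\mathbb{Z}$, are i.i.d.~with a law $F$ such that
\begin{equation}\label{e:rv}
\Pr(|Z_1|>x)=x^{-\alpha}L(x),\qquad \lim_{x\to\infty}\frac{\Pr(\pm Z_1>x)}{\Pr(|Z_1|>x)}=p_\pm ,
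\end{equation}
where $\alpha>0$ and $L$ is slowly varying. Choose $a_n$ with $n\Pr(|Z_1|>a_n)\to1$, and put
$$\mu(\rmd x)=\big(p_+1_{\{x>0\}}+p_-1_{\{x<0\}}\big)\alpha|x|^{-\alpha-1}\,\rmd x.$$
The point processes $\sum_{k=1}^n\delta_{(k/n,Z_k/a_n)}$ converge in distribution to a Poisson process with intensity $\mathrm{Leb}\times\mu$; see Resnick~\cite[Proposition 3.21]{Re87}.

A \emph{filter} is a real sequence $c=(c_j)$, with $c_j=0$ for $j<0$, such that
\begin{equation}\label{e:sum}
\sum_j|c_j|^\delta<\infty\qquad\text{for some }\delta\in(0,1]\text{ with }\delta<\alpha .
\end{equation}
The moment conditions of the infinite order theorem in~\cite{Kr22} imply that $C$ satisfies (\ref{e:sum}) almost surely. For a sign $s\in\{+,-\}$ let
$$c_s=\max_j(sc_j)^+,\qquad \kappa_s=p_sc_s^\alpha,\qquad \kappa=\kappa_++\kappa_- .$$
The sign $s$ is \emph{active} if $\kappa_s>0$. A \emph{model} is a pair $(c,F)$ satisfying (\ref{e:rv}), (\ref{e:sum}) and $\kappa>0$. We write $P_{c,F}$ for the law of $\MM$ when $X_i=\sum_jc_jZ_{i-j}$. Random filters are always independent of the innovations. Intervals of indices are sets of integers, and $K$ is a constant that may change from line to line.

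\emph{Ladders}. The \emph{ladder} of an active sign $s$ is the set of indices $j$ such that $sc_j>sc_i$ for all integers $i<j$. It is finite, and we list it from the top as $\ell_0>\ell_1>\dots>\ell_{d-1}$. We call $d$ its number of steps and put
$$g_b=\ell_0-\ell_b,\qquad \rho_b=c_{\ell_b}/c_{\ell_0},\qquad 0\le b<d.$$
Thus $0=g_0<g_1<\cdots$ and $1=\rho_0>\rho_1>\dots>0$. For $d\ge2$ the \emph{span} is $\Delta=\gcd(g_1,\dots,g_{d-1})$. The \emph{residual} at time $k$ is the vector
\begin{equation}\label{e:R}
R_k=\big(X_{k+\ell_b}-\rho_bX_{k+\ell_0}\big)_{1\le b<d}=\sum_{j\ge0}\big(c_{j-g_b}-\rho_bc_j\big)_{1\le b<d}\,Z_{k+\ell_0-j}.
\end{equation}
The term $j=\ell_0$ vanishes, so $R_k$ does not involve $Z_k$. Let $\nu$ be the law of $R_k$. All these objects carry a superscript $s$ when needed.

A model has \emph{no ties} if its non-zero coefficients are distinct and, when both signs are active, $\rho^+_b\ne\rho^-_{b'}$ for all $b,b'\ge1$. The \emph{signature} $\Sigma$ of such a model is the list of the quadruples
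$$\big(\kappa_s/\kappa,\ (g^s_b)_b,\ (\rho^s_b)_b,\ \nu^s\big)$$
for the active signs with $d^s\ge2$, in increasing order of $\rho_1^s$. The list may be empty, and the signs are not recorded. For fixed $F$ the pair $(\kappa,\Sigma)$ is a Borel function of $c$. By Lusin's separation theorem, a Borel function on a Borel set of filters that is constant on the level sets of $(\kappa,\Sigma)$ is a Borel function of $(\kappa,\Sigma)$.

\emph{Generic filters}. A filter is \emph{generic of order} $q\le\infty$ if $c_0\ne0$, $c_j=0$ for $j>q$, and the ratios $c_j/c_0$, $j\in[1,q]$, are algebraically independent over $\QQ$. Equivalently, the coefficients after $c_q$ vanish and no non-zero homogeneous rational polynomial vanishes at $(c_j)_{j\in[0,q]}$. A model with a generic filter has no ties.

Only countably many numbers are algebraic over a countable field. Hence a random filter of order $q$ is almost surely generic if $C_0\ne0$ and each $C_j$, $j\in[1,q]$, has a non-atomic conditional law given its predecessors.

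We quote two results. The first is Corollary 3.1, together with Remark 3.2, of Hult and Samorodnitsky~\cite{HS08}. The second is due to Goldstein~\cite{Go79}; see also Thorisson~\cite[Chapter 4]{Th00}.

\begin{lem}\label{l:tail}
Assume (\ref{e:rv}), and let $v_j\in\RR^m$ satisfy $\sum_j\|v_j\|^\delta<\infty$ with $\delta$ as in (\ref{e:sum}). Then, as $x\to\infty$,
$$\frac{\Pr\big(x^{-1}\sum_jv_jZ_j\in\cdot\,\big)}{\Pr(|Z_1|>x)}\longrightarrow\sum_j\mu\{z:zv_j\in\cdot\,\}$$
vaguely on $[-\infty,\infty]^m\setminus\{0\}$.
\end{lem}

\begin{lem}\label{l:gold}
If the laws of two random sequences in a Polish space agree on the tail $\sigma$-field, then the sequences can be coupled so that almost surely they coincide from some index on.
\end{lem}

\section{Identification theorems}\label{S:id}

The recovery of the coefficients rests on two propositions. The first extracts the signature from the path, and the second extracts the filter from the signature.

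\begin{prop}\label{p:sig}
\begin{itemize}
\item[(i)] Let $(c,F)$ and $(c',F')$ be models without ties. If $P_{c,F}$ and $P_{c',F'}$ are not mutually singular, then $\Sigma=\Sigma'$. If moreover $F=F'$, then $\kappa=\kappa'$.
\item[(ii)] Let $C$ be a random filter such that $(C,F)$ is almost surely a model without ties. Then $(\kappa,\Sigma)$ is almost surely a measurable function of $\MM$.
\end{itemize}
\end{prop}

\begin{proof}
Fix a model without ties. Some variables below are defined only with probability tending to one, and are set to zero otherwise.

\emph{Step 1. The last staircase before time $n$.} Put $Y_k=c_+Z_k^++c_-Z_k^-$. Let $\tau_n$ and $T_n$ be the first indices in $[1,n]$ that maximize $Y_k$ and $X_k$, respectively. Note that $T_n$ is a function of $\MM$. Let
$$S_n=\sgn Z_{\tau_n},\qquad \zeta_n=Y_{\tau_n}/a_n,\qquad \eta_n=\max_{1\le k<\tau_n}Y_k/Y_{\tau_n}.$$
By the Poisson convergence, $(\tau_n/n,S_n,\zeta_n,\eta_n)$ converges in distribution to a vector $(\tau,S,\zeta,\eta)$. Here $\tau$ is uniform, $\Pr(\zeta\le x)=\exp(-\kappa x^{-\alpha})$ and $\Pr(S=s)=\kappa_s/\kappa$. The variable $\eta$ is independent of $S$ and has a continuous law with support $[0,1]$. Also, the ratio of the second largest to the largest of $Y_1,\dots,Y_n$ has a limit law on $(0,1)$, and $Z_{\tau_n+i}=o_P(a_n)$ for each fixed $i\ne0$.

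We have
\begin{equation}\label{e:approx}
\max_{1\le i\le n}\Big|X_i^+-\max_{1\le k\le i}(c_{i-k}Z_k)^+\Big|=o_P(a_n).
\end{equation}
Indeed, let $\epsilon>0$. By Lemma~\ref{l:tail} and union bounds there is an $m$ such that, for large $n$, the following holds with probability at least $1-\epsilon$. For all $i\in[1,n]$, both $|\sum_{j>m}c_jZ_{i-j}|$ and $\sup_{j>m}|c_jZ_i|$ are at most $\epsilon a_n$, and $[i-m,i]$ contains at most one $k$ with $|Z_k|>\epsilon a_n$, and no such $k\le0$. On this event the left side of (\ref{e:approx}) is at most $K\epsilon a_n$, where $K$ depends only on $\sum_j|c_j|$.

Since there are no ties, (\ref{e:approx}) gives $\Pr(T_n=\tau_n+\ell_0^{S_n})\to1$ and $M_n/a_n=\zeta_n+o_P(1)$. It also gives, for each $i\ge1$,
\begin{equation}\label{e:Q}
Q_{n,i}:=\frac{M_{T_n-i}}{M_n}=\eta_n\vee\Lambda_i^{S_n}+o_P(1),\qquad \Lambda^s_i:=\max\{\rho^s_b:g^s_b\ge i\},
\end{equation}
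where $\max\emptyset=0$.

\emph{Step 2. Residuals.} Fix an active sign $s$ with $d\ge2$, and put
$$U_n=\big(M_{T_n-g_b}-\rho_bM_n\big)_{1\le b<d},\qquad E_n=\{S_n=s,\ \eta_n<\rho_{d-1}\}.$$
On $E_n$, apart from an event of vanishing probability, (\ref{e:Q}) gives $Q_{n,g_b}>Q_{n,g_b+1}$ for all $b\ge1$. Each $T_n-g_b$ is then a record time, so $U_n=R_{\tau_n}$.

Off $E_n$ we have $\|U_n\|\to\infty$ in probability. If $S_n=s$, this is because the last coordinate of $U_n/M_n$ is $\eta_n-\rho_{d-1}+o_P(1)$. If $S_n=-s$, the first coordinate is $(\eta_n\vee\Lambda^{-s}_{g_1})-\rho_1+o_P(1)$, and $\Lambda^{-s}_{g_1}\ne\rho_1$. Thus, for continuous $\varphi$ with compact support,
\begin{equation}\label{e:U}
\varphi(U_n)=\varphi(R_{\tau_n})1_{E_n}+o_P(1).
\end{equation}

Let $R_k^{(m)}$ be the sum of the terms $j\le m$ in (\ref{e:R}). As $R_k-R_k^{(m)}$ is independent of $Z_k$, for all $x,\epsilon>0$ we have
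$$\Pr\big(\|R_{\tau_n}-R^{(m)}_{\tau_n}\|>\epsilon\big)\le\Pr(\zeta_n\le x)+n\Pr(Y_1>xa_n)\Pr\big(\|R_0-R_0^{(m)}\|>\epsilon\big).$$
Hence
\begin{equation}\label{e:trunc}
\lim_{m\to\infty}\limsup_{n\to\infty}\E\big|\varphi(R_{\tau_n})-\varphi(R^{(m)}_{\tau_n})\big|=0 .
\end{equation}

Now condition on the indices $k\in[1,n]$ with $|Z_k|>xa_n$ and on the values of these $Z_k$. If $x$ is small and $n$ is large, then with probability close to one these data determine $\tau_n$ and $E_n$, and the innovations in $R^{(m)}_{\tau_n}$ all have indices in the rest of $[1,n]$. Those innovations are conditionally independent, and their conditional laws tend to $F$ in total variation. Together with (\ref{e:U}) and (\ref{e:trunc}) this shows
\begin{equation}\label{e:nu}
\E\varphi(U_n)\to\Pr(S=s)\Pr(\eta<\rho_{d-1})\int\varphi\,\rmd\nu .
\end{equation}
The factor before the integral is positive.

\emph{Step 3. Averaging along one path.} Let $V_n$ be $\varphi(U_n)$, or a bounded uniformly continuous function of $M_n/a_n$ or of $(Q_{n,1},\dots,Q_{n,i})$. Suppose $n'=o(n)$. With probability tending to one, $S_n$, $\zeta_n$, $\eta_n$ and $R^{(m)}_{\tau_n}$ can be computed from $(Z_k)_{k>n'}$ alone. By Steps 1 and 2, the $L^1$ distance from $V_n$ to the functions of $(Z_k)_{k>n'}$ therefore tends to zero. On the other hand, $V_n$ is a function of $(Z_k)_{k\le n}$. It follows that $\max_{j<k}|\operatorname{Cov}(V_{j!},V_{k!})|\to0$ as $k\to\infty$, and so
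\begin{equation}\label{e:lln}
\frac1N\sum_{k=1}^NV_{k!}\longrightarrow\lim_{n\to\infty}\E V_n\qquad\text{in }L^2 .
\end{equation}

The $Q_{n,i}$ are functions of $\MM$ that do not depend on the model. For them, countably many of the limits (\ref{e:lln}) determine the law of $Q=(\eta\vee\Lambda^S_i)_{i\ge1}$. We have $\eta=\lim_iQ_i$, and the conditional law of $Q$ given $\eta<\epsilon$ tends to the law of $\Lambda^S$ as $\epsilon\to0$. The non-zero atoms of this law and their masses give the first three entries of each quadruple in $\Sigma$. Once these are known, $U_n$ is a known function of $\MM$, and (\ref{e:nu}) and (\ref{e:lln}) give $\nu$. If $F$ is known, then so is $a_n$, and the variables $M_n/a_n$ give $\kappa$.

If a sequence of functions converges in probability to a constant under each of two laws that are not mutually singular, the two constants are equal. This proves (i). For a random filter, (\ref{e:lln}) holds conditionally on $C$. Its limits are thus limits in probability of functions of $\MM$, and the same two stages prove (ii).
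\end{proof}

The tail of a residual will give us its coefficient vectors, but without their order or signs, and with parallel vectors merged. The next proposition reassembles them.

\begin{prop}\label{p:alg}
Let $c$ and $c'$ be generic filters of orders $q$ and $q'$. Let $0<g<h$, $\ell\in[h,q]$ and $\ell'\in[h,q']$ be integers such that
$$\lambda_g:=\frac{c_{\ell-g}}{c_\ell}=\frac{c'_{\ell'-g}}{c'_{\ell'}},\qquad \lambda_h:=\frac{c_{\ell-h}}{c_\ell}=\frac{c'_{\ell'-h}}{c'_{\ell'}}.$$
For a real sequence $w$ put
$$v_j(w)=(A_j(w),B_j(w))=(w_{j-g}-\lambda_gw_j,\ w_{j-h}-\lambda_hw_j).$$
Suppose that, for every line $D$ through the origin of $\RR^2$,
\begin{equation}\label{e:lines}
\sum_{j:\,v_j(c)\in D}\|v_j(c)\|^\alpha=\sum_{j:\,v_j(c')\in D}\|v_j(c')\|^\alpha .
\end{equation}
Then
\begin{equation}\label{e:poly}
c'_i=\varepsilon_i\,c_{i+k_i},\qquad i\in[0,q'],
\end{equation}
where $i\mapsto i+k_i$ is a bijection of $[0,q']$ onto $[0,q]$, and the signs $\varepsilon_i$ and the integers $k_i$ depend only on $i$ modulo $m=\gcd(g,h)$.
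\end{prop}

\begin{proof}
\emph{Step 1. Separating the vectors.} Put
$$u_j(w)=(w_j,w_{j-g},w_{j-h}),\qquad J=[g,q+g]\setminus\{\ell\},$$
and define $J'$ in the same way from $c'$. The vector $v_j(w)$ is the image of $u_j(w)$ under a linear map whose kernel is spanned by $(1,\lambda_g,\lambda_h)=u_\ell(c)/c_\ell$.

Let $j\in J$ and $k\in[0,q+h]\setminus\{j,\ell\}$, and arrange $j,k,\ell$ as $j_1<j_2<j_3$. The determinant with rows $u_{j_1}(c),u_{j_2}(c),u_{j_3}(c)$ contains the monomial $c_{j_1}c_{j_2-g}c_{j_3-h}$. Its indices lie in $[0,q]$, because $j_1\le\ell\le j_3$ and $j_2$ lies between $j$ and $\ell$. By the rearrangement inequality, each of the other five terms has a strictly larger sum of squared indices, so none of them cancels this monomial. By genericity the determinant is non-zero. Hence $v_j(c)$ and $v_k(c)$ are linearly independent.

The non-zero vectors $v_k(c)$ with $k\notin J$ have $k<g$ or $k>q+g$. They lie on the lines spanned by $(\lambda_g,\lambda_h)$ and $(0,1)$. No $v_j(c)$ with $j\in J$ lies on either line, since the first contains $v_0(c)$ and since $A_j(c)\ne0$. The same statements hold for $c'$, with the same two lines. Applying (\ref{e:lines}) to all other lines, we obtain a bijection $\pi\colon J'\to J$ and signs $\varepsilon_j$ with
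\begin{equation}\label{e:match}
v_j(c')=\varepsilon_j\,v_{\pi(j)}(c),\qquad j\in J'.
\end{equation}

\emph{Step 2. Rigidity.} Suppose that $w$ vanishes outside $[0,q]$, that $v_\ell(w)=0$, and that $v_j(w)=t_jv_j(c)$ with $t_j\in\QQ$ for all $j\in J$. We claim that $r_i=w_i/c_i$, $i\in[0,q]$, depends only on $i$ modulo $m$. It then follows that $t_j$ is the value of $r$ on the residue class of $j$.

For $j\in[g,q+g]$ let $I_j=\{j,j-g,j-h\}\cap[0,q]$. Call $j$ \emph{flat} if $r$ is constant and rational on $I_j$. For $j\in J$ there is a real $z_j$ with
$$u_j(w)-t_ju_j(c)=z_ju_\ell(c),$$
and $j$ is flat if $z_j=0$. This is the case when $I_j$ has fewer than three elements, since one coordinate on the left is then zero.

An index $j$ is also flat when $I_j$ has three elements and $r$ is rational at two of them, say at $j-x$ and $j-y$. For $j=\ell$ this follows from $v_\ell(w)=0$. For $j\ne\ell$, a non-zero $z_j$ would make $c_{j-x}c_{\ell-y}/(c_{j-y}c_{\ell-x})$ rational, contrary to genericity. Therefore, if $r$ is rational at $h$ consecutive indices, induction in both directions shows that it is rational everywhere and that every $j$ is flat.

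We now find $h$ such indices. If $h\ge2g$, the two-element sets $I_j$, $g\le j<h$, cover $[0,h-1]$. If $h\le2g$ and $q<\infty$, the two-element sets $I_j$, $q<j\le q+g$, cover $[q-h+1,q]$. If $q=\infty$, we use the identity
$$A_{j-h}-B_{j-g}=\lambda_hA_j-\lambda_gB_j,$$
which holds for every sequence. Applied to $w$ and to $c$, it gives
$$(t_{j-h}-t_j)A_{j-h}(c)=(t_{j-g}-t_j)B_{j-g}(c)$$
for large $j$. By genericity $A_{j-h}(c)$ and $B_{j-g}(c)$ are then linearly independent over $\QQ$, so $t_j=t_{j-g}=t_{j-h}$. Thus $y_j=w_j-t_jc_j$ satisfies $y_{j-g}=\lambda_gy_j$ and $y_{j-h}=\lambda_hy_j$ for large $j$. Since $\lambda_g^h\ne\lambda_h^g$, we get $y_j=0$, that is $r_j=t_j\in\QQ$, for large $j$.

So every $j$ is flat. The equalities $r_j=r_{j-g}$, $j\in[g,q]$, make $r$ a function on $\mathbb{Z}/g\mathbb{Z}$. The equalities $r_{j-g}=r_{j-h}$, $j\in[h,q+g]$, show that this function is invariant under the shift by $h$. The claim follows.

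\emph{Step 3. Restoring the order.} Divide both filters by $c_0$, so that $c_0=1$. A derivation of the field $\RR$ can be prescribed freely on an algebraically independent set. So there is an additive map $\partial\colon\RR\to\RR$, obeying the product rule, with $\partial c_j=jc_j$ for all $j$. Then $\partial\lambda_g=-g\lambda_g$ and $\partial\lambda_h=-h\lambda_h$, whence
$$\partial A_j(c)=(j-g)A_j(c),\qquad \partial B_j(c)=(j-h)B_j(c).$$
For $w_i=\partial c'_i-ic'_i$, the product rule gives
$$A_j(w)=\partial A_j(c')-(j-g)A_j(c'),\qquad B_j(w)=\partial B_j(c')-(j-h)B_j(c').$$
Thus $v_{\ell'}(w)=0$, and (\ref{e:match}) gives $v_j(w)=(\pi(j)-j)v_j(c')$ for $j\in J'$. By Step 2, applied to $c'$, the integer $k_j=\pi(j)-j$ depends only on $j$ modulo $m$. Extend it periodically to $\mathbb{Z}$.

The same argument applies to $\pi^{-1}$, so $\pi$ translates each residue class of $J'$ onto a residue class of $J$. Since $\ell\pm m\in J$ and $\ell'\pm m\in J'$, exactly one class on each side has a gap, and therefore $\ell'+k_{\ell'}=\ell$. As $m$ divides $g$, the map $i\mapsto i+k_i$ translates the residue classes of $[0,q']$ bijectively onto those of $[0,q]$.

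Finally let $w_i=c_{i+k_i}$. This sequence vanishes outside $[0,q']$, and it satisfies $v_{\ell'}(w)=0$ and $v_j(w)=\varepsilon_jv_j(c')$ for $j\in J'$. By Step 2 the signs depend only on the residue class, and (\ref{e:poly}) holds.
\end{proof}

\begin{thm}\label{t:coef}
\begin{itemize}
\item[(i)] Let $(c,F)$ and $(c',F')$ be models with generic filters, and let $(c,F)$ have a ladder with at least three steps and span one. Then $P_{c,F}$ and $P_{c',F'}$ are mutually singular unless $c'$ is a multiple of $c$. If $F'=F$, they are mutually singular unless $c'=\pm c$.
\item[(ii)] Let $C$ be a random filter which is almost surely generic with $\kappa>0$. Let $G$ be the event that $(C,F)$ has a ladder with at least three steps and span one. Then $1_G$ and the whole sequence $1_G\sgn(C_0)\,C$ are almost surely measurable functions of $\MM$.
\end{itemize}
\end{thm}

\begin{proof}
Suppose the two laws are not mutually singular, and consider a ladder of $(c,F)$ with $d\ge3$ and any span $\Delta$. By Proposition~\ref{p:sig}, the model $(c',F')$ has a ladder with the same $(g_b)$, $(\rho_b)$ and $\nu$. Lemma~\ref{l:tail}, applied to both representations (\ref{e:R}) of $\nu$, shows that $\Pr(|Z_1'|>x)/\Pr(|Z_1|>x)$ has a limit in $(0,\infty)$. In particular $\alpha'=\alpha$. Multiplying $c'$ and dividing $Z'$ by a positive constant, we make this limit one. If $F'=F$, no change is needed.

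Fix $b\in[2,d-1]$, and apply Lemma~\ref{l:tail} to coordinates $1$ and $b$ of the residual. Their coefficient vectors are the $v_j$ of Proposition~\ref{p:alg} with $(g,h)=(g_1,g_b)$. The limit measure gives the set $\{y\in D:\|y\|>1\}$ the mass $\sum_{v_j\in D}\|v_j\|^\alpha$. Hence (\ref{e:lines}) holds, and so does (\ref{e:poly}).

The numbers $|c_j|$, $j\in[0,q]$, are distinct, so $\varepsilon_i$ and $k_i$ do not depend on $b$. They are functions on $\mathbb{Z}/g_1\mathbb{Z}$ that are invariant under the shift by each $g_b$. Thus
\begin{equation}\label{e:span}
\text{$\varepsilon_i$ and $k_i$ in (\ref{e:poly}) depend only on $i$ modulo $\Delta$.}
\end{equation}
If $\Delta=1$ they are constant, and a translation of $[0,q']$ onto $[0,q]$ is the identity. This proves (i).

The argument used only the equality of the signatures. So on generic filters, for fixed $F$, the functions in (ii) are constant on the level sets of $(\kappa,\Sigma)$. They are therefore Borel functions of $(\kappa,\Sigma)$, and Proposition~\ref{p:sig}(ii) applies.
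\end{proof}

\begin{rem}
The remaining ambiguities are unavoidable. A constant factor can be moved from the filter to the innovations, and for symmetric $F$ the filters $c$ and $-c$ give processes with the same law.
\end{rem}

We turn to the innovation law. For it we need the whole distribution of the residual, and not just its tail.

\begin{prop}\label{p:forms}
Let $v_j\in\RR^2$ satisfy $\sum_j\|v_j\|^\delta<\infty$, where $0<\delta\le1$. Let $(Z_j)$ and $(Z'_j)$ be i.i.d.~sequences with finite moments of some order greater than $\delta$, and with characteristic functions $\phi$ and $\tilde\phi$. Assume that
\begin{itemize}
\item[(a)] the non-zero $v_j$ are distinct up to sign, and one of them, $v_*$, is parallel to no other;
\item[(b)] for no odd $n\ge1$ does $\sum_j\langle v_j,\theta\rangle^n$ vanish for all $\theta\in\RR^2$;
\item[(c)] $\phi$ vanishes on no open interval.
\end{itemize}
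If $\sum_jv_jZ_j\eind\sum_jv_jZ'_j$, then $\phi=\tilde\phi$.
\end{prop}

\begin{proof}
Discard the zero vectors and scale so that $\|v_j\|\le1$. Choose $x_0>0$ such that $\phi$ and $\tilde\phi$ are within $1/2$ of one on $[-x_0,x_0]$. Let $\psi=\log\phi-\log\tilde\phi$ on this interval and $\psi=0$ outside it. Then $|\psi(x)|\le K|x|^{\delta'}$ for some $\delta'>\delta$. For $\delta=1$ this uses that the two means are equal, which follows from (b) with $n=1$.

Let $\chi$ be the real part of $\psi$, with $\iota=0$, or its imaginary part, with $\iota=1$. Thus $\chi(-x)=(-1)^\iota\chi(x)$. For a unit vector $\theta$ write $b_j=\langle v_j,\theta\rangle$. For functions $f$ of the same parity as $\chi$ put
$$T_\theta f(x)=\sum_jf(b_jx),\qquad \|f\|_\gamma^2=\int_0^\infty|f(x)|^2x^{-2\gamma-1}\,\rmd x .$$
On $[-x_0,x_0]$ the sum $\sum_j\psi(b_jx)$ is continuous, takes values in $2\pi\mathrm{i}\mathbb{Z}$ and vanishes at zero. Hence
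\begin{equation}\label{e:T}
T_\theta\chi=0\ \text{ on }[0,x_0],\qquad |T_\theta\chi(x)|\le Kx^\delta\ \text{ for }x>x_0 .
\end{equation}

\emph{Step 1. A lower bound.} Fix $\gamma_0\in(\delta,\delta')$ and $\gamma_1>\gamma_0$. We show that there is a $k>0$ such that
\begin{equation}\label{e:low}
k\|f\|_\gamma\le\sup_\theta\|T_\theta f\|_\gamma\qquad\text{if }\gamma\in[\gamma_0,\gamma_1]\text{ and }\|f\|_\gamma<\infty .
\end{equation}
Write $b^{\langle z\rangle}=(\sgn b)^\iota|b|^z$. The operator $T_\theta$ multiplies the Mellin transform $\int_0^\infty f(x)x^{-z-1}\,\rmd x$ by $D_\theta(z)=\sum_jb_j^{\langle z\rangle}$. By Plancherel's theorem it suffices to bound $\int|D_\theta(z)|^2\,\rmd\theta$ away from zero for $z=\gamma+\mathrm{i}y$ with $\gamma\in[\gamma_0,\gamma_1]$. Here $\rmd\theta$ is the uniform law on the circle.

For $v_j\ne v_*$ the variable $\log|b_j/b_*|$ has a density under $\rmd\theta$. The Riemann--Lebesgue lemma and dominated convergence give
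$$\int D_\theta(z)\,\overline{b_*^{\langle z\rangle}}\,\rmd\theta\longrightarrow\int|b_*|^{2\gamma}\,\rmd\theta>0\qquad\text{as }|y|\to\infty .$$
The convergence is uniform in $\gamma$, by equicontinuity. This gives the bound for large $|y|$.

By continuity, it remains to show that $D_\theta(z)$ does not vanish identically in $\theta$ for any fixed $z$. If $z$ is an integer of the same parity as $\iota$, then $D_\theta(z)=\sum_jb_j^z$. The assertion is then clear for even $z$, and is (b) for odd $z$. For any other $z$, and any integer $n\equiv\iota\pmod2$, Cauchy's beta integral gives
$$\frac1{2\pi}\int_0^{2\pi}(\cos t)^{\langle z\rangle}e^{-\mathrm{i}nt}\,\rmd t=\frac{2^{-z}\,\Gamma(z+1)}{\Gamma\big(1+\frac{z+n}2\big)\Gamma\big(1+\frac{z-n}2\big)}\ne0 .$$
Let $\omega_j$ be the angle from $v_*$ to $v_j$. If $D_\theta(z)$ vanished identically, its Fourier coefficients would give $\sum_j\|v_j\|^ze^{-\mathrm{i}n\omega_j}=0$ for all such $n$. By (a), the Ces\`aro means of these sums tend to $\|v_*\|^z\ne0$. This contradiction proves (\ref{e:low}).

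\emph{Step 2. All the norms of $\chi$ are finite.} We have $\|\chi\|_{\gamma_0}<\infty$. Suppose $\|\chi\|_\gamma<\infty$ for some $\gamma\in[\gamma_0,\gamma_1]$, and let $w(x)=(|x|\vee\epsilon)^{-\beta}$ with $\epsilon,\beta>0$. For $0<|b|\le1$ we have $|b|^\beta w(bx)\le w(x)\le w(bx)$. Therefore
$$\|T_\theta(w\chi)-wT_\theta\chi\|_\gamma\le\sum_j(1-|b_j|^\beta)|b_j|^\gamma\,\|w\chi\|_\gamma\le K_0\beta\|w\chi\|_\gamma ,$$
where $K_0$ depends only on $\gamma_0-\delta$ and $\sum_j\|v_j\|^\delta$. By (\ref{e:T}), $\|wT_\theta\chi\|_\gamma$ is bounded uniformly in $\theta$ and $\epsilon$.

Take $\beta=k/(2K_0)$. Then (\ref{e:low}), with $f=w\chi$, bounds $\|w\chi\|_\gamma$ uniformly in $\epsilon$. Letting $\epsilon\to0$ we get $\|\chi\|_{\gamma+\beta}<\infty$. Finitely many repetitions take us past $\gamma_1$. As $\gamma_1$ was arbitrary, $\|\chi\|_\gamma<\infty$ for all $\gamma\ge\gamma_0$.

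\emph{Step 3. Conclusion.} By (a) we can choose $\theta$ so that $|b_j|$ has a unique maximizer $j_0$. Put $t_j=b_j/b_{j_0}$, and choose $t\in(0,1)$ with $|t_j|\le t$ for $j\ne j_0$. For all real $x$,
\begin{equation}\label{e:prod}
\phi(x)\prod_{j\ne j_0}\phi(t_jx)=\tilde\phi(x)\prod_{j\ne j_0}\tilde\phi(t_jx).
\end{equation}
Taking logarithms on $[-x_0,x_0]$ gives $\|\chi\|_\gamma\le\sum_{j\ne j_0}|t_j|^\gamma\|\chi\|_\gamma$. For large $\gamma$ this forces $\chi=0$. So $\phi=\tilde\phi$ on $[-x_0,x_0]$.

Suppose $\phi=\tilde\phi$ on $[-a,a]$. Then the two products over $j\ne j_0$ in (\ref{e:prod}) agree on $[-a/t,a/t]$. They converge absolutely, and only finitely many of their factors have zeros there. By (c) they are non-zero on a dense subset, so $\phi=\tilde\phi$ on $[-a/t,a/t]$. Iteration completes the proof.
\end{proof}

\begin{thm}\label{t:law}
Let $(c,F)$ and $(c',F')$ be models with generic filters. Suppose that the characteristic function of $F$ vanishes on no open interval, and that $(c,F)$ has a ladder with at least three steps and span one for which
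\begin{equation}\label{e:odd}
\sum_j(c_{j-g_1}-\rho_1c_j)^n\ne0\qquad\text{for all odd }n\ge1 .
\end{equation}
Then either $P_{c,F}$ and $P_{c',F'}$ are mutually singular, or $c'=tc$ and $tZ_1'\eind Z_1$ for some $t\ne0$. In the second case the two linear processes have the same law.
\end{thm}

\begin{proof}
Suppose the laws are not mutually singular. By Theorem~\ref{t:coef}, $c'=tc$. Replacing $(c',Z')$ by $(c,tZ')$ leaves the second process unchanged, so we may assume $c'=c$. By Proposition~\ref{p:sig}, the vector $(X_{-g_b}-\rho_bX_0)_{b=1,2}$ has the same law in both models. That is, $\sum_jv_jZ_j\eind\sum_jv_jZ'_j$ for the vectors $v_j=v_j(c)$ of Proposition~\ref{p:alg} with $(g,h)=(g_1,g_2)$.

By Step 1 of the proof of that proposition, each $v_j$ with $j\in J$ is parallel to no other non-zero $v_k$. The remaining non-zero vectors are $-c_j(\lambda_g,\lambda_h)$ for $j<g$ and $(0,c_{j-h})$ for $j>q+g$, and they are distinct up to sign. So condition (a) of Proposition~\ref{p:forms} holds. Conditions (b) and (c) hold by assumption.
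\end{proof}

\begin{rem}
As a polynomial in $x=c_{\ell_2}$, the sum in (\ref{e:odd}) has leading term $(1-\rho_1^n)x^n$. Hence (\ref{e:odd}) holds for every generic filter of finite order, and almost surely for independent coefficients with continuous laws. The condition on $F$ holds, for example, if $F$ is infinitely divisible or is carried by a half-line.
\end{rem}

\section{Coupling theorems}\label{S:coup}

We now show that, under stronger assumptions, $\kappa$ and the signature are all that can be recovered. Suppose that $F$ has a density $f$ of bounded variation such that
\begin{equation}\label{e:dens}
f(\pm x)=\alpha p_\pm x^{-\alpha-1}+O(x^{-\alpha-1-\epsilon})\qquad\text{as }x\to\infty
\end{equation}
for some $\epsilon>0$. We call such an $F$ \emph{smooth}. After a change of scale, the Pareto, Student and non-Gaussian stable laws are smooth. Of the filter we require
\begin{equation}\label{e:decay}
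c_j=O(j^{-\beta})\qquad\text{for some }\beta>\max\{1,1/\alpha\}.
\end{equation}

The comparison process is defined as follows. For each active sign $s$, independently, take a Poisson process of points $(t,y,z)$ in $\mathbb{N}\times(0,\infty)\times\RR^{d^s-1}$ with intensity
$$(\text{counting measure})\times\kappa_s\alpha y^{-\alpha-1}\,\rmd y\times\nu^s .$$
The last coordinate is absent if $d^s=1$. Such a point of type $s$ \emph{contributes} the value $y$ at time $t$, and the value $y\wedge(\rho^s_by+z_b)$ at time $t-g^s_b$ for $1\le b<d^s$. Let $M_n^*$ be the supremum of the values contributed up to time $n$. We call $\MM^*=(M^*_n)_{n\ge1}$ the \emph{staircase process}. For fixed $\alpha$ its law depends only on $(\kappa,\Sigma)$, since the Poisson processes of one-step ladders can be superposed.

\begin{thm}\label{t:coupling}
Let $(c,F)$ be a model without ties, where $F$ is smooth and $c$ satisfies (\ref{e:decay}). Then $\MM$ and $\MM^*$ can be coupled so that, almost surely,
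$$M_n=M_n^*\qquad\text{for all sufficiently large }n .$$
Every tail event of $\MM$ has probability zero or one.
\end{thm}

\begin{proof}
Fix $\delta\in(1/\beta,\alpha\wedge1)$ and put $u_k=k^{1/\alpha-\gamma}$. The constant $\gamma>0$ is taken so small that $4\gamma<\beta-1$ and that the series below converge. Call $k\ge1$ \emph{$s$-large} if $sZ_k>u_k$, and \emph{large} if $|Z_k|>u_k$. By (\ref{e:dens}),
\begin{equation}\label{e:large}
\Pr(k\text{ is $s$-large})=p_su_k^{-\alpha}+O(u_k^{-\alpha-\epsilon}),\qquad u_k^{-\alpha}=k^{-1+\alpha\gamma}.
\end{equation}
A large $k$ is \emph{isolated} if no other large index lies within distance $3\sqrt k$ of it. By the Borel--Cantelli lemma, almost surely:
\begin{itemize}
\item all but finitely many large indices are isolated and have a sign $s$ with $p_s>0$;
\item $|Z_k|\le k^{1/\alpha+\gamma}$ for all but finitely many $k\ge1$;
\item for each active $s$ and all but finitely many $n$, some $k\in[n/4,n/2]$ has $sZ_k>n^{1/\alpha-\gamma/2}$.
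\end{itemize}

If $k$ is $s$-large and $s$ is active, let $\xi_k$ consist of the single point
$$\big(k+\ell^s_0,\ X_{k+\ell_0^s},\ R^s_k\big)$$
of type $s$. Otherwise let $\xi_k$ be empty. Let $\xi_k^*$ consist of the Poisson points of any type $s$ with $t=k+\ell_0^s$ and $y>c_su_k$. The $\xi^*_k$ are independent. For a sequence $\xi$ of such finite collections, let $\Phi_n(\xi)$ be the largest value contributed by its points up to time $n$.

\emph{Step 1. Almost surely $M_n=\Phi_n(\xi)$ and $M_n^*=\Phi_n(\xi^*)$ for all but finitely many $n$.} By the Borel--Cantelli lemma, $M_n^*>n^{1/\alpha-\gamma/2}$ eventually. The points outside the $\xi^*_k$ contribute at most $O(u_n)$ up to time $n$. This proves the assertion for $M_n^*$.

For $M_n$ observe that, almost surely,
$$\sum_{j>\sqrt i}|c_jZ_{i-j}|\le O\big(i^{(1-\beta)/2+1/\alpha+\gamma}\big)+K\sum_{m\ge0}(m+1)^{-\beta}|Z_{-m}|=O(u_i).$$
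Hence $X_i=O(u_i)$ if $[i-\sqrt i,i]$ contains no large index, and
\begin{equation}\label{e:one}
X_i=c_{i-k}Z_k+O(u_i)
\end{equation}
if it contains the large index $k$. In particular $M_n/u_n\to\infty$.

Let $i$ tend to infinity through record times. Then $X_i/u_i\to\infty$, so (\ref{e:one}) holds with $c_{i-k}Z_k/u_i\to\infty$. The sign $s$ of $Z_k$ is eventually active, and $|Z_k|/u_i\to\infty$. Suppose $j=i-k$ is not in the ladder of $s$. Since there are no ties and $c_j\to0$, some $\ell<j$ in the ladder has $sc_\ell-sc_j$ larger than a fixed positive constant. Then (\ref{e:one}) gives $X_{k+\ell}>X_i$, which is impossible at a record time.

So eventually $i=k+\ell_b$ for some $b$, and (\ref{e:one}) also gives $X_i\le X_{k+\ell_0}$. The contribution of $\xi_k$ at time $k+\ell_b$ is $X_{k+\ell_0}\wedge X_{k+\ell_b}$. Thus all but finitely many record values are contributed at their record times. As no contribution at a time $i$ exceeds $X_i$, the assertion follows.

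\emph{Step 2. The total variation distance between the laws of $(\xi_k)_{k\ge N}$ and $(\xi_k^*)_{k\ge N}$ tends to zero.} Let $\mathcal K$ be the $\sigma$-field generated by the large indices and their signs. Let $\Pi_{k,s}$ be the Pareto law with index $\alpha$ on $(c_su_k,\infty)$. Define $\xi'_k$ from $\xi_k$ by keeping the type and time of its point, if it has one, and drawing $(y,z)$ afresh from $\Pi_{k,s}\times\nu^s$.

The $\xi'_k$ are independent. The mean number of points of type $s$ in $\xi_k^*$ is $p_su_k^{-\alpha}$. By (\ref{e:large}), the distance between the laws of $\xi_k'$ and $\xi_k^*$ is $O(u_k^{-\alpha-\epsilon}+u_k^{-2\alpha})$, which is summable. It therefore suffices to compare $\xi$ with $\xi'$.

Given $\mathcal K$, the innovations remain independent. Let $k\ge N$ be isolated and $s$-large, with $s$ active. Condition on $\mathcal K$ and on the \emph{far} innovations $Z_m$, $m<k-\sqrt k$. When $N$ is large, these data determine $\xi_1,\dots,\xi_{k-1}$. The other innovations in $(X_{k+\ell_0},R_k)$, apart from $Z_k$, will be called \emph{near}.

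For every $k$, let $H_k$ be the norm of the part of $(X_{k+\ell_0^s},R^s_k)$ that comes from the far innovations, summed over the active signs. Then $H_k$ is independent of $Z_k$, and
$$\E H_k^\delta=O\big(k^{(1-\beta\delta)/2}\big).$$
We change the conditional law of $(X_{k+\ell_0},R_k)$ in four stages, and bound the cost of each in total variation.
\begin{itemize}
\item[(1)] Give the near innovations their unconditional law $F$. The cost is $O(\sqrt k\,u_k^{-\alpha})$.
\item[(2)] Give $c_s|Z_k|$ the law $\Pi_{k,s}$. By (\ref{e:dens}) the cost is $O(u_k^{-\epsilon})$.
\item[(3)] Replace $X_{k+\ell_0}$ by $c_s|Z_k|$. A translation by $x$ changes $\Pi_{k,s}$ by at most $K|x/u_k|^\delta$, and $R_k$ does not involve $Z_k$. Conditioning on the near innovations, we see that the cost is $O(u_k^{-\delta}(1+H_k^\delta))$.
\item[(4)] Replace the far part of $R_k$ by an independent copy with its unconditional law. The cost is $O(H_k^\delta+\E H_k^\delta)$.
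\end{itemize}
To justify (4), note that the coefficient vectors in (\ref{e:R}) span $\RR^{d-1}$. Indeed, if $(\theta_b)$ is orthogonal to all of them, then $\sum_b\theta_b(x^{g_b}-\rho_b)\cdot\sum_jc_jx^j=0$ as a power series, and so $\theta=0$. A fixed basis among these vectors occurs in the near part of $R_k$ for all sufficiently large $k$. Since $f$ has bounded variation, a translation by $x$ changes the law of the near part by at most $1\wedge K\|x\|\le K\|x\|^\delta$.

After the four stages the law is $\Pi_{k,s}\times\nu^s$. The total cost is at most
$$e_k=K\big(\sqrt k\,u_k^{-\alpha}+u_k^{-\epsilon}+u_k^{-\delta}+H_k^\delta+\E H_k^\delta\big).$$
We now couple $\xi_k$ and $\xi_k'$ successively, conditionally on $\mathcal K$. This bounds the distance between the laws of $(\xi_k)_{k\ge N}$ and $(\xi'_k)_{k\ge N}$ by
$$\Pr(\text{some large $k\ge N$ is not isolated})+\sum_{k\ge N}\Pr(k\text{ is large})\,\E e_k .$$
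For small $\gamma$ the series converges, so the bound tends to zero.

\emph{Step 3. Tail events.} Let $A$ be a tail set of sequences. If $\Phi_n(\xi)\to\infty$, then changing finitely many $\xi_k$ changes only finitely many $\Phi_n(\xi)$. Hence
$$\{\xi:\Phi_n(\xi)\to\infty\text{ and }(\Phi_n(\xi))_n\in A\}$$
is a tail set. By Steps 1 and 2, $\Pr(\MM\in A)=\Pr(\MM^*\in A)$. This probability is zero or one, by Kolmogorov's law for $(\xi_k^*)$. Lemma~\ref{l:gold} provides the coupling.
\end{proof}

\begin{thm}\label{t:tail}
Let $F$ be smooth. Let $\mathcal C$ be the set of filters $c$ that satisfy (\ref{e:decay}) and for which $(c,F)$ is a model without ties.
\begin{itemize}
\item[(i)] For $c,c'\in\mathcal C$, the laws $P_{c,F}$ and $P_{c',F}$ are mutually singular if and only if $(\kappa,\Sigma)\ne(\kappa',\Sigma')$. Otherwise the two sequences of partial maxima can be coupled to coincide eventually.
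\item[(ii)] If the random filter $C$ lies in $\mathcal C$ almost surely, then, with all $\sigma$-fields completed,
$$\bigcap_{n\ge1}\sigma(M_n,M_{n+1},\dots)=\sigma(\MM)\cap\sigma(C)=\sigma(\kappa,\Sigma).$$
\end{itemize}
\end{thm}

\begin{proof}
Let $\MM^{(t)}$ be the sequence of partial maxima of $X_t,X_{t+1},\dots$. It has the same law as $\MM$. If $t$ is a record time, then $\MM^{(t)}=(M_t,M_{t+1},\dots)$.

(i) If the pairs differ, singularity follows from Proposition~\ref{p:sig}. If they agree, Theorem~\ref{t:coupling} shows that the two laws agree on tail events, and Lemma~\ref{l:gold} gives the coupling. There are infinitely many records. So for some $t$, with positive probability, the coupled sequences agree from time $t-1$ on and both have a record at $t$. On this event $\MM^{(t)}$ is the same for both processes. Hence $P_{c,F}$ and $P_{c',F}$ are not mutually singular.

(ii) By Theorem~\ref{t:coupling}, the conditional probability of a tail event given $C$ is zero or one, and it is a function of $(\kappa,\Sigma)$. So the first $\sigma$-field is contained in the third. The third is contained in the second by Proposition~\ref{p:sig}.

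Finally, suppose $1_B(C)=1_A(\MM)$ almost surely. By stationarity $1_B(C)=1_A(\MM^{(t)})$ for all $t$, almost surely. Up to a null set, $\{C\in B\}$ is therefore the event that $M_t>M_{t-1}$ and $(M_t,M_{t+1},\dots)\in A$ for infinitely many $t$. This is a tail event.
\end{proof}

\begin{rem}
If every ladder has one step, the signature is empty and $\MM^*$ is an extremal process observed at integer times. Theorem~\ref{t:coupling} then turns the limit theorem for the partial maxima into an eventual equality, and only functions of $\kappa$ can be recovered. For example, let $F$ be smooth with $p_+>0$, and let $C_j=\vartheta^j$ with a random $\vartheta\in(0,1)$. Then $\kappa=p_+$, and no non-trivial event concerning $\vartheta$ is determined by $\MM$.
\end{rem}

The last theorem shows that Theorem~\ref{t:coef} needs three steps, and that it needs a restriction on the span.

\begin{thm}\label{t:sharp}
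Let $F$ be the symmetric Cauchy law, scaled to satisfy (\ref{e:dens}). Let $\mathcal G$ be the set of generic filters of infinite order that have positive coefficients and satisfy (\ref{e:decay}). Let $c\in\mathcal G$. Then $P_{c,F}$ is singular to $P_{c',F}$ for every other $c'\in\mathcal G$ if and only if the ladder of $c$ has at least three steps and span at most two.
\end{thm}

\begin{proof}
Only the positive sign is active. Its ladder contains $0$, so $\ell_0=g_{d-1}$, and for $d\ge2$ all its elements are multiples of $\Delta$.

Suppose $d\ge3$ and $\Delta\le2$, and let $c'\in\mathcal G$ be such that the two laws are not mutually singular. Then (\ref{e:poly}) and (\ref{e:span}) hold, and positivity gives $\varepsilon_i=1$. The two filters have the same gaps, so both attain their common maximum at $\ell_0$. Thus $k_i=0$ on the residue class of $\ell_0$. If there is a second class, it is translated onto itself, so $k_i=0$ there too. Hence $c'=c$.

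For the converse, by Theorem~\ref{t:tail} it suffices to find $c'\ne c$ in $\mathcal G$ with the same $\kappa$ and signature. Let $\mathbb F$ be the field generated by the $c_j$, and let $t$ be small and transcendental over $\mathbb F$. If $w$ is a finitely supported filter with entries in $\mathbb F$, then $c+tw$ is generic, since a polynomial relation would persist at $t=0$.

If $d=1$, add $t$ to $c_1$.

If $d=2$, write $g=g_1=\ell_0$. The residual is Cauchy, with scale proportional to $\sum_j|c_{j-g}-\rho_1c_j|$. Near $c$ this sum is an affine function of $(c_{2g},c_{4g})$, with non-zero slopes $a$ and $a'$ of the form $\pm1\pm\rho_1$. Add $ta'$ to $c_{2g}$ and $-ta$ to $c_{4g}$. Neither the sum nor the ladder changes.

If $d\ge3$ and $\Delta\ge3$, exchange $c_{\Delta i+1}$ and $c_{\Delta i+2}$ for every $i\ge0$. This preserves the ladder and the coefficients on it, and only permutes the coefficient vectors in (\ref{e:R}).
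\end{proof}

\begin{rem}
Genericity cannot be dropped from Theorem~\ref{t:coef}. Let $F$ be smooth with $p_+>0$, and consider the filters $(1,2,3,0,\dots,0,\frac12,0,\dots)$ with $\frac12$ at any lag $j\ge5$. They have three steps and span one, and they all have the same $\kappa$ and signature. By Theorem~\ref{t:tail}, the lag cannot be recovered.

Genericity also excludes the infinite order filters of ARMA models. When such a filter has no ties, Proposition~\ref{p:sig} still applies to it, and for smooth $F$ so do Theorems~\ref{t:coupling} and~\ref{t:tail}.
\end{rem}

\end{document}
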